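# Polynomial-Time Recovery of Planted Weight Matrix Motifs from Ranked Lists above a Logarithmic Information Threshold

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Tools that discover motifs in ranked lists of DNA sequences scan short seeds exhaustively and then enlarge them heuristically. This leaves open whether a wide, degenerate motif can be found efficiently at all. We answer the question in a planted model. Sites are drawn from one unknown position weight matrix of width $k$, on one strand, and are flanked by independent letters of known composition. The rest of each sequence follows an arbitrary unknown law that does not depend on rank. Site positions are otherwise arbitrary, and the expected number of sites is an unknown non-increasing function of rank.

We obtain the following results. (i) Every matrix whose strength (a quadratic version of information content) is at least $C\log k$ can be recovered to a prescribed constant relative error, where $C$ depends on that error. The number of sequences and the running time are polynomial in $k$, the sequence length and the inverse rank imbalance. No genericity or separation is assumed. (ii) If the matrix also differs from each of its shifts by a constant fraction of its norm, the error can be made inverse polynomial in $k$. (iii) The logarithmic threshold is optimal up to a constant factor: at strength $o(\log k)$, recovery to a small constant relative error can require superpolynomially many sequences. (iv) Every motif above an absolute constant strength has an enriched seed with at most three specified letters. However, some very different motifs give almost identical enrichment to all seeds with up to $c\log k$ letters.

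The polynomials have large degree, and we do not propose the algorithm as a practical tool.

## 2 Abbreviations

- PWM, position weight matrix;
- IUPAC symbol, a nonempty subset of $\Sigma=\{A,C,G,T\}$;
- DRIM, discovery of rank imbalanced motifs;
- mHG, minimum hyper-geometric;
- MRA, multi-reference alignment.

## 3 Introduction

### 3.1 Background

Eden [1] proposed that motif discovery should start from a ranking of the sequences, with no fixed target set and no fitted model of the genomic background. His mHG statistic assigns an exact p-value to a given motif. We study the search problem that remains:

*Given a ranked list whose upper part is enriched in sites of an unknown motif, reconstruct the motif in polynomial time.*

#### 3.1.1 Seeds and their extension

The number of motifs of width $k$ is exponential in $k$. DRIM [1] and the earlier method of [2] therefore enumerate a small space of seeds and enlarge the best ones. Section 3.1.4 of [1] explicitly assumes that a large motif contains a detectable short seed. Section 6.1 of [1] names wider and more degenerate motifs as a future challenge. Later methods optimize the enrichment of a PWM directly [3, 4]. Like expectation maximization [5], they come without a general guarantee that the search succeeds.

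#### 3.1.2 Guarantees for planted motifs

Fu, Kao and Wang [6] recover almost every consensus string from randomly mutated copies in random sequences. A general PWM is harder to handle. It may resemble its own shifts, as a CA repeat does. Its information may also be spread over so many weak columns that two sites cannot be aligned with each other.

#### 3.1.3 Unknown shifts and mixture models

The Gaussian analogues of the problem are MRA and multi-target detection. Third moments recover generic signals in these models [7, 8], and a non-uniform law of shifts can make recovery easier [9]. Special signals require higher moments [10]. For random signals in high dimension there is a transition at logarithmic signal-to-noise ratio [11].

Liu and Li [12] and Diakonikolas and Kane [13] showed how to use high-order moments of spherical Gaussian mixtures in polynomial time. Theirs is the closest earlier algorithmic work, and Section 4.5 adapts its recursive compression. For recent work on recovering a vector from high-order moments, see [14].

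These algorithms need moments in which a coordinate is repeated. A DNA letter is observed only once, and no function of it has expectation equal to the square of its probability. The obstacle is substantial. General mixtures of discrete product distributions encode decision trees [15] and have superpolynomial statistical query lower bounds [16].

### 3.2 Open challenges in motif recovery

A guarantee for arbitrary PWMs must overcome four difficulties.

(c1) The background, the site positions and the cutoff are unknown.

(c2) Seeds with a logarithmic number of letters may be needed, and there are superpolynomially many of them.

(c3) Moments with repeated positions cannot be measured.

(c4) Different shifts of the motif may be arbitrarily similar.

### 3.3 Seeds can be extended collectively

Our algorithm keeps $O(k)$ linear combinations of seeds, one for each Fourier frequency, and extends them one position at a time. The main new step concerns (c3). We split the motif into three frequency bands and show that, within each band, the unmeasurable moments are negligible up to exactly the orders needed to decode that band.

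To our knowledge, this gives the first polynomial-time recovery guarantee for all PWMs above a logarithmic strength with unknown site positions. It holds in the planted model of Section 4.1, for any fixed relative error.

### 3.4 Overview

The Methods (Section 4) define the model and address (c1)–(c4). The Results (Section 5) give the recovery theorems and the statements on short seeds. The lower bound is proved in Appendix I.

## 4 Materials and Methods

### 4.1 The ranked list model

**Motifs.** Fix a known distribution $q$ on $\Sigma$, the *neutral composition*. A PWM of width $k$ is a sequence $\theta=(\theta_1,\dots,\theta_k)$ of distributions on $\Sigma$. Put $\theta_j=q$ for all other integers $j$. The *profile* and *strength* of $\theta$ are

$$a_{j,x}=\theta_j(x)-q(x),\qquad I(\theta)=\|a\|^2=\sum_{j,x}a_{j,x}^2\le 2k .$$

When $\min_xq(x)>0$, the usual information content $\sum_j\mathrm{KL}(\theta_j\|q)$ lies between $I(\theta)/2$ and $I(\theta)/\min_xq(x)$. We write $\operatorname{dist}(\theta,\theta')$ for the Euclidean distance between two profiles, minimized over integer shifts.

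**Sequences.** The list consists of an even number $N$ of independent sequences. The sequence $X_i$ of rank $i$ is generated in three steps.

1. A *template* is drawn from an arbitrary unknown law that does not depend on $i$. It is a string of at most $L$ letters and blanks.
2. A set of *sites*, which are intervals of length $k$, is chosen by an arbitrary random rule that may depend on $i$ and on the template. Each site, together with $3k$ positions on either side, must consist of blanks and must meet no other site.
3. The blanks are filled independently. The $j$th position of a site is drawn from $\theta_j$, and every other blank is drawn from $q$.

Templates may contain repeats, long-range dependence and decoy motifs that are far more frequent than $\theta$.

Let $\mu_i$ be the expected number of sites in $X_i$. We assume $\mu_1\ge\dots\ge\mu_N$ and write $\bar\mu$ for their mean. The *imbalance* of the list is

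$$\max_{1\le h\le N}\frac1N\sum_{i\le h}(\mu_i-\bar\mu).$$

The algorithm receives $q,k,L$ and a lower bound $\Delta\in(0,1]$ on the imbalance.

**Seeds.** A seed is a finite set $S\subset\mathbb Z$ with an IUPAC symbol $B_j$ at each $j\in S$. Its *order* is $|S|$. Its *excess* is the expected number of additional matches that one site creates in neutral sequence:

$$\sum_{t\in\mathbb Z}\Big(\prod_{j\in S}\theta_{j+t}(B_j)-\prod_{j\in S}q(B_j)\Big).$$

**Conventions.** Logarithms are natural. Put $n=3k$ and $\ell=\log n$, and identify positions $1,\dots,n$ with $\mathbb Z_n$. For the rest of Section 4, $\gamma\in(0,1)$ is a fixed accuracy and $n$ is sufficiently large. Implicit constants may depend on $\gamma$.

Inner products are conjugate-linear in the first argument. The norm $\|\cdot\|$ is Euclidean for vectors and tensors and is the operator norm for matrices. The trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_F$. We work in real arithmetic, with Gaussian sampling and spectral decomposition as polynomial-time operations.

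### 4.2 Cancelling the background

Let $U$ be a word of $n$ independent neutral letters. Let $W$ be a word drawn from $\theta_1\otimes\dots\otimes\theta_n$ and then rotated cyclically by a uniform amount.

Let $\kappa$ be the mean of $\mu_i$ over the top half of the list minus its mean over the bottom half. The partial sums of $\mu_i-\bar\mu$ are concave and vanish at both ends. Their value at $N/2$ is therefore at least half their maximum, which gives $\kappa\ge2\Delta$. For a possibly randomized function $f$ on $\Sigma^n$, put

$$\Gamma(f)=\kappa\,\big(\mathbb Ef(W)-\mathbb Ef(U)\big).$$

**Lemma 4.1** *Suppose $R$ efficiently computable functions with $|f|\le B$ are chosen adaptively. If $N$ exceeds a fixed polynomial in $R,B,L,1/\tau$, then all values $\Gamma(f)$ can be estimated to within $\tau$ in polynomial time, with probability at least $0.99$.*

**Proof:** Let $h$ be the average of $f$ over cyclic rotations. For a sequence $X$ define

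$$Z(X)=\sum_s\big[h(X(s),X(s+1),\dots,X(s+n-1))-h(Y_s,X(s+1),\dots,X(s+n-1))\big].$$

The sum runs over all windows of length $n$, and the $Y_s$ are fresh neutral letters.

Fix a template and its sites, and compare $\mathbb EZ$ with its value for the same template without sites. Only windows that meet a site are affected. Such a window contains only blanks and meets exactly one site. Its expected contribution is zero if its first letter is neutral, and in particular when the site is removed.

Let $H_j$ be the expectation of $h$ under $\theta_j\otimes\dots\otimes\theta_{j+n-1}$. By rotation invariance, the window starting at the $j$th position of a site contributes $H_j-H_{j+1}$. These terms sum to $H_1-H_{k+1}=\mathbb Ef(W)-\mathbb Ef(U)$. Hence

$$\mathbb EZ(X_i)=z_0+\mu_i\big(\mathbb Ef(W)-\mathbb Ef(U)\big),$$

where $z_0$ does not depend on $i$.

Split each half of the list at random into $R$ equal batches, discarding any remainder. Answer each query by the difference between the averages of $Z$ on a fresh top batch and a fresh bottom batch. By Hoeffding's inequality for sampling without replacement [17], every batch mean of $\mu_i\in[0,L]$ is close to the mean of its half. Given the split and the earlier queries, the values of $Z$ in the new batches are independent and bounded by $2BL$. A second application of Hoeffding's inequality and a union bound finish the proof. ◇

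### 4.3 Measuring seeds of logarithmic order

Fix a letter $x$. Let $u=(a_{j,x})_{j\in\mathbb Z_n}$ and $\sigma=\|u\|$, and suppose that $\sigma^2\ge\ell$. The unit vector $\alpha=u/\sigma$ satisfies

$$\max_j|\alpha(j)|\le\delta:=\ell^{-1/2}.$$

A subscript $t$ on a vector denotes rotation by $t$. Let $\operatorname{Off}$ set to zero all entries of a tensor that have a repeated index, and define

$$M_m=\frac1n\sum_{t\in\mathbb Z_n}\operatorname{Off}(\alpha_t^{\otimes m}).$$

The entries of $M_m$ are linear combinations of excesses of seeds of order $m$. We try all $O(\log n)$ powers of two, and so may assume that a number $\tilde\sigma$ with $\tilde\sigma\le\sigma<2\tilde\sigma$ is known.

**Lemma 4.2** *Fix a constant $A$, and let $1\le m\le A\ell$. Let $G\in(\mathbb C^n)^{\otimes m}$ be a unit tensor whose inner products with product vectors are computable in polynomial time. One query of Lemma 4.1, with $B=n^{O(1)}$ and $\tau=\Delta n^{-O(1)}$, returns*

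$$\kappa(\sigma/\tilde\sigma)^m\big(\langle G,M_m\rangle+\mathrm{err}\big),\qquad|\mathrm{err}|\le n^{-A}.$$

**Proof:** We use color coding [18]. For a word $w$, let $z(j)=\mathbf 1[w_j=x]-q(x)$. Color the positions independently and uniformly with $m$ colors, and let $J_i$ be the coordinate projection onto color $i$. Put

$$f(w)=(m/\tilde\sigma)^m\langle G,J_1z\otimes\dots\otimes J_mz\rangle .$$

A tuple of distinct positions receives the colors $1,\dots,m$ in order with probability $m^{-m}$. Thus $\mathbb Ef(U)=0$ and $\mathbb Ef(W)=(\sigma/\tilde\sigma)^m\langle G,M_m\rangle$.

Given the coloring and the rotation $t$, the vectors $J_iz$ are independent. The second moment matrix of $J_iz$ is at most $(1+\|J_iu_t\|^2)J_i$, and

$$\prod_i(1+\|J_iu_t\|^2)\le(1+\sigma^2/m)^m.$$

Also $\mathbb E\|(J_1\otimes\dots\otimes J_m)G\|^2\le m^{-m}$. Therefore

$$\mathbb E|f(W)|^2\le\Big(\frac{m+\sigma^2}{\tilde\sigma^2}\Big)^m\le(4A+4)^m=n^{O(1)}.$$

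The same bound holds for $U$. Replacing $f$ by zero when $|f|>B$ changes each expectation by at most $n^{O(1)}/B$. Query this truncated function and use $\kappa\ge\Delta$. ◇

The positive factor $\kappa(\sigma/\tilde\sigma)^m$ is unknown, but it is common to all queries of order $m$. No ordering or eigenvector computed below depends on such a factor, so we omit it from the analysis.

### 4.4 Bounding the unmeasurable moments

Let $e_\xi(j)=n^{-1/2}e^{2\pi i\xi j/n}$ be the Fourier basis, and put $\hat\alpha(\xi)=\sqrt n\langle e_\xi,\alpha\rangle$. Then

$$\sum_\xi|\hat\alpha(\xi)|^2=n,\qquad n\langle e_\xi\otimes e_{-\xi},M_2\rangle=|\hat\alpha(\xi)|^2-1.$$

Estimate the last quantity to within $1$, and sort the sets $\{\xi,-\xi\}$ by decreasing estimate. Let $F_1$ be the shortest initial segment with at least $n/\ell^4$ frequencies. Let $F_1\cup F_2$ be the shortest with at least $n/\ell^{1/8}$ frequencies, and let $F_3$ contain the rest. Since the total power is $n$, the three bands satisfy the bounds below. The last column gives the order $D$ that we use for each band.

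| Band | Fraction of frequencies | Bound on $\lvert\hat\alpha\rvert^2$ | Order $D$ |
|---|---|---|---|
| $F_1$ | at most $2\ell^{-4}$ | not needed | $O(\ell)$, fixed in Lemma 4.5 |
| $F_2$ | at most $2\ell^{-1/8}$ | $2\ell^4$ | $\lfloor\ell^{1/32}\rfloor$ |
| $F_3$ | not needed | $2\ell^{1/8}$ | $\lfloor\ell^{1/32}\rfloor$ |

Fix a band $F$, and let $P$ be the orthogonal projection onto its frequencies. The matrix $P$ is real because $F=-F$. Suppose that $\beta=\|P\alpha\|\ge\gamma$, and put $b=P\alpha/\beta$. Our aim is to recover $b$ up to rotation.

View $M_{2d}$ as a real symmetric $n^d\times n^d$ matrix, and define

$$Q_d=\beta^{-2d}P^{\otimes d}M_{2d}P^{\otimes d},\qquad R_d=\frac1n\sum_t(b_tb_t^{T})^{\otimes d}.$$

We can measure $Q_d$ up to scale, whereas decoding requires $R_d$. Both matrices commute with simultaneous rotation, so both preserve the *sectors*

$$H_{d,\omega}=\operatorname{span}\{e_{\xi_1}\otimes\dots\otimes e_{\xi_d}:\ \xi_i\in F,\ \xi_1+\dots+\xi_d=\omega\},\qquad\omega\in\mathbb Z_n.$$

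Let $v_{d,\omega}$ be the projection of $b^{\otimes d}$ onto $H_{d,\omega}$. On this sector $R_d$ equals $v_{d,\omega}v_{d,\omega}^*$.

**Lemma 4.3** *For each band, uniformly for $4\le d\le D$,*

$$\sum_\omega\big\|(Q_d-R_d)|_{H_{d,\omega}}\big\|=o(1/D).\tag{1}$$

**Proof:** The determinant of the matrix $(\mathbf 1[j_r=j_s])_{r,s\le2d}$ is $1$ if the indices are distinct and $0$ otherwise. Expanding it gives

$$\operatorname{Off}(\alpha^{\otimes2d})=\sum_{\pi\in S_{2d}}\operatorname{sgn}(\pi)\,T_\pi(\alpha).$$

Here $T_\pi(\alpha)$ is a tensor product over the cycles of $\pi$. A cycle of length $s$ contributes $\sum_j\alpha(j)^s\mathbf 1_j^{\otimes s}$, where $\mathbf 1_j$ is a coordinate vector. The identity permutation yields $R_d$. Every other permutation moves $r\ge2$ points, and at most $(2d)^r$ permutations move exactly $r$ points.

*The bands $F_1$ and $F_2$.* In the Fourier basis, the factor of a cycle of length $s\ge2$ has entries of modulus at most

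$$n^{-s/2}\sum_j|\alpha(j)|^s\le n^{-s/2}.$$

After projection, scaling and averaging over $t$, the term of $\pi$ is therefore dominated entrywise by a matrix $yy'^T$. Both $y$ and $y'$ are tensor products. Each fixed point supplies the unit vector $(|\langle e_\xi,b\rangle|)_\xi$, and each moved point supplies $\beta^{-1}n^{-1/2}\mathbf 1_F$.

The block in sector $\omega$ has norm at most the product of the norms of the restrictions of $y$ and $y'$ to that sector. By Cauchy–Schwarz, these products sum to at most

$$\|y\|\|y'\|=\big(\beta^{-1}\sqrt{|F|/n}\big)^r.$$

The left side of (1) is thus at most

$$\sum_{r\ge2}\big(2d\beta^{-1}\sqrt{|F|/n}\big)^r=O(D^2|F|/n).$$

This is $O(\ell^{-2})$ for $F_1$ and $O(\ell^{-1/16})$ for $F_2$, as required.

*The band $F_3$.* Put $K=2\ell^{1/8}$. There are $n$ sectors, so it suffices to bound the operator norm of each term with the average over $t$ replaced by a sum. Apply $P$ at the fixed points of $\pi$. The remaining projections can only reduce the norm, and we drop them.

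Suppose $\pi$ moves $r_1$ row indices and $r_2$ column indices. Write the resulting matrix as $\sum_tA_tB_t^T$. The columns of $A_t$ and $B_t$ are indexed by a choice of $j$ for each cycle that meets both sides. A cycle with $s$ row indices contributes $\alpha_t(j)^s\mathbf 1_j^{\otimes s}$ to $A_t$, summed over $j$ if it has no column index. The matrix $B_t$ is defined symmetrically.

The matrix $A_tA_t^T$ is a tensor product of positive semidefinite factors of three kinds.

- A fixed point gives $\beta^2b_tb_t^T$. Its norm is $\beta^2$. Its sum over $t$ has norm $\max_{F}|\hat\alpha|^2\le K$.
- A cycle of length $s\ge2$ within the row indices gives a rank-one factor of norm $\sum_j\alpha(j)^{2s}\le\delta^s$. Its sum over $t$ is a circulant on the span of the vectors $\mathbf 1_j^{\otimes s}$, of norm at most $(\sum_j|\alpha(j)|^s)^2\le\delta^{s-2}$.
- A cycle that meets both sides in which $s$ indices are row indices gives a diagonal factor with entries $\alpha_t(j)^{2s}\le\delta^s$. Its sum over $t$ has norm $\sum_j\alpha(j)^{2s}\le\delta^{s-2}$.

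Sum one factor over $t$ and bound all the others by their norms. If there is a fixed row index, choose its factor. This gives the bound $K\beta^{2(d-r_1-1)}\delta^{r_1}$. Otherwise $r_1=d\ge4$, and any choice gives $\delta^{r_1-2}\le\delta^{r_1/2}$. In both cases

$$\Big\|\sum_tA_tA_t^T\Big\|\le K\beta^{2(d-r_1-1)}\delta^{r_1/2}.$$

The same bound holds for $B_t$ with $r_2$. Consequently

$$\beta^{-2d}\Big\|\sum_tA_tB_t^T\Big\|\le\beta^{-2d}\Big\|\sum_tA_tA_t^T\Big\|^{1/2}\Big\|\sum_tB_tB_t^T\Big\|^{1/2}\le K\beta^{-2}(\delta^{1/4}/\beta)^{r}.$$

Summing over permutations gives $O(KD^2\delta^{1/2})=O(\ell^{-1/16})=o(1/D)$. ◇

### 4.5 How to extend the seeds efficiently

For $d=4,\dots,D$ we construct one tensor $g_{d,\omega}$ in each sector. Put $E_{4,\omega}=H_{4,\omega}$. For $d>4$, put

$$E_{d,\omega}=\operatorname{span}\{g_{d-1,\omega-\xi}\otimes e_\xi:\ \xi\in F\}.$$

The nonzero spanning vectors are orthonormal, and there are at most $n^3$ of them.

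Estimate the matrix of $Q_d$ in this basis to within $n^{-5}$ per entry, and take its Hermitian part. Lemma 4.2 permits this, up to a common scale, because $\beta^{-2d}\le\gamma^{-2D}=n^{O(1)}$. Let $g_{d,\omega}$ be a unit top eigenvector, and let $\lambda_{d,\omega}$ be the positive part of its eigenvalue. If $E_{d,\omega}=0$, set both to zero.

By this recursion, each entry of $g_{d,\omega}$ is a product of $d$ matrices of polynomial size, with the $i$th matrix depending only on the $i$th index. Tensor products and linear combinations of polynomially many such tensors, as used below, have the same form. Their inner products, contractions with product vectors and partial traces down to one index are computed in polynomial time by summing one index at a time. In particular, all the queries above are admissible.

Let $\Pi_d$ be the projection onto $V_d=\operatorname{span}_\omega g_{d,\omega}$, and put

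$$\tilde R_d=\sum_\omega\lambda_{d,\omega}\,g_{d,\omega}g_{d,\omega}^*.$$

**Lemma 4.4** *Uniformly for $4\le d\le D$, we have $\|\Pi_db^{\otimes d}\|=1-o(1)$ and $\|\tilde R_d-R_d\|_1=o(1)$.*

**Proof:** Let $w_\omega$ be the projection of $v_{d,\omega}$ onto $E_{d,\omega}$. The estimated matrix differs from $w_\omega w_\omega^*$ by an error of norm $\eta_\omega$. By Lemma 4.3, $\sum_\omega\eta_\omega\le\eta$ for some $\eta=o(1/D)$. The choice of a top eigenvector gives

$$|\langle g_{d,\omega},v_{d,\omega}\rangle|^2\ge\|w_\omega\|^2-2\eta_\omega,\qquad\big|\lambda_{d,\omega}-|\langle g_{d,\omega},v_{d,\omega}\rangle|^2\big|\le\eta_\omega.\tag{2}$$

The sum $\sum_\omega\|w_\omega\|^2$ equals $1$ for $d=4$. For $d>4$ it equals $\|\Pi_{d-1}b^{\otimes(d-1)}\|^2$. Induction gives $\|\Pi_db^{\otimes d}\|^2\ge1-2d\eta$.

The space $V_d$ is rotation invariant, so the same bound holds for every $b_t$. Hence $\|R_d-\Pi_dR_d\Pi_d\|_1\le2\sqrt{2d\eta}$. The second part of (2) gives $\|\tilde R_d-\Pi_dR_d\Pi_d\|_1\le\eta$. ◇

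### 4.6 How to decode a band

#### 4.6.1 The band of highest power

For $F_1$ we have logarithmically many tensor factors. We contract all but one with random vectors. The idea is related to distinguishing quantum states by random measurements [19].

**Lemma 4.5** *For $F=F_1$ and a suitable $D=O(\ell)$, one can compute in polynomial time a list that, with probability at least $0.999$, contains a real vector within $\gamma$ of some $b_t$.*

**Proof:** Put $\zeta=\gamma^2/12$. Call $t,t'$ *far* if $1-\langle b_t,b_{t'}\rangle^2\ge\zeta^2$. Consider jointly Gaussian standard variables $Y,Y'$ whose squared correlation is at most $1-\zeta^2$. Strictness in Cauchy–Schwarz and compactness give $\mathbb E|YY'|\le c_\zeta<1$. Choose $D=O(\ell)$ with $c_\zeta^{D-1}\le n^{-2}$.

Draw independent standard Gaussian vectors $\phi_1,\dots,\phi_{D-1}\in\mathbb R^n$, and let $\Phi$ be their tensor product. Put

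$$w_t=\prod_r\langle\phi_r,b_t\rangle^2,\qquad w=\frac1n\sum_tw_t,\qquad S=(\Phi^T\otimes\mathrm{Id})R_D(\Phi\otimes\mathrm{Id})=\frac1n\sum_tw_tb_tb_t^T.$$

Define $\tilde S$ in the same way from $\tilde R_D$. Output a unit top eigenvector of $\operatorname{Re}\tilde S$ and its negative.

For the analysis, let $\mathbb P^*$ be the law that chooses $t$ uniformly and then reweights the Gaussian vectors by $w_t$. Under this law the vectors have density $w$. For far $t,t'$ we have $\mathbb E\sqrt{w_tw_{t'}}\le n^{-2}$. Since $w_{t'}/(nw)\le\sqrt{w_{t'}/w_t}$,

$$\mathbb E^*\sum_{t'\text{ far from }t}\frac{w_{t'}}{nw}\le\frac1n.$$

Now $\|b_tb_t^T-b_{t'}b_{t'}^T\|=(1-\langle b_t,b_{t'}\rangle^2)^{1/2}$. It follows that $\mathbb E^*\|S/w-b_tb_t^T\|\le\zeta+1/n$.

Split $\tilde R_D-R_D$ into its positive and negative parts and use $\mathbb E\Phi\Phi^T=\mathrm{Id}$. This gives

$$\mathbb E^*\frac{\|\tilde S-S\|}{w}\le\mathbb E\|\tilde S-S\|_1\le\|\tilde R_D-R_D\|_1=o(1).$$

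By Markov's inequality, $\|\operatorname{Re}\tilde S/w-b_tb_t^T\|\le3\zeta$ with $\mathbb P^*$-probability at least $1/2$. In that case the top eigenvector has squared inner product at least $1-6\zeta$ with $b_t$. One of the two outputs is then within $\sqrt{12\zeta}=\gamma$ of $b_t$.

Finally, $\mathbb Ew^2\le3^{D}$. By Cauchy–Schwarz, success has probability at least $3^{-D}/4=n^{-O(1)}$ under the original law. Repeat polynomially many times. ◇

#### 4.6.2 The remaining bands

Here too few tensor factors are available for Lemma 4.5, and we use the bound on the power instead. Step (iii) below adapts the random contraction method of [20, 21].

**Lemma 4.6** *The conclusion of Lemma 4.5 also holds for $F=F_2$ and $F=F_3$, with $D=\lfloor\ell^{1/32}\rfloor$.*

**Proof:** *(i) Choosing an order and a sector.* The function $p(\xi)=|\langle e_\xi,b\rangle|^2$ is a symmetric probability distribution on $\mathbb Z_n$. Its $d$-fold convolution is $p_d(\omega)=\|v_{d,\omega}\|^2$. The numbers $\nu_d=\max_\omega p_d(\omega)$ are non-increasing and lie in $[1/n,\ell^5/n]$. By symmetry and Cauchy–Schwarz, $\nu_{2d}=\sum_\omega p_d(\omega)^2$.

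There are $\Omega(\log\ell)$ powers of $6$ between $\ell^{1/100}$ and $\ell^{1/40}$. For a sufficiently large absolute constant $C_0$, one such power $d$ therefore satisfies $\nu_{6d}\ge\nu_d/C_0$. Fix it and write $\nu=\nu_d$. Note that $3d\le D$.

Draw $\omega$ from $p_{3d}$. The variable $p_{3d}(\omega)$ is at most $\nu$ and has mean $\nu_{6d}\ge\nu/C_0$. Thus, with probability at least $1/(2C_0)$,

$$p_{3d}(\omega)\ge\nu/(2C_0).\tag{3}$$

Let $\bar v=v_{3d,\omega}/\|v_{3d,\omega}\|$. By Lemma 4.4, both $|\langle g_{3d,\omega},\bar v\rangle|^2$ and $\|\Pi_d^{\otimes3}\bar v\|^2$ have mean $1-o(1)$. Hence some $\omega$ satisfies (3) and makes both quantities $1-o(1)$. The algorithm tries all choices of $d$ and $\omega$.

*(ii) Trimming.* Use the nonzero vectors $g_{d,j}$ as coordinates on $V_d$, and let $\psi=\Pi_db^{\otimes d}$. Then $\|\psi\|\le1$ and $|\psi_j|^2\le\nu$. The computable array $T^0=\Pi_d^{\otimes3}g_{3d,\omega}$ is supported on $j_1+j_2+j_3=\omega$. Up to a scalar of modulus one, it is within $o(1)$ of

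$$T^\star(j_1,j_2,j_3)=\frac{\psi_{j_1}\psi_{j_2}\psi_{j_3}}{\sqrt{p_{3d}(\omega)}}\,\mathbf 1[j_1+j_2+j_3=\omega],\qquad\|T^\star\|=1-o(1).$$

A *slice* is obtained by fixing one of the three indices. By (3), each slice of $T^\star$ has squared Euclidean norm at most $2C_0\nu$.

Delete from $T^0$ every slice of squared norm above $8C_0\nu$. The algorithm does this by trying all of the at most $3n+1$ inequivalent thresholds. On a deleted slice, the error of $T^0$ is at least half the norm of the slice. The total deleted part therefore has norm $o(1)$. The trimmed array consequently has inner product of modulus $(1-o(1))\sqrt{p_{3d}(\omega)}$ with $\psi^{\otimes3}$.

For the analysis, divide the trimmed array by $\sqrt{8C_0\nu}$ and call the result $T$. All its slices have norm at most $1$, and

$$|\langle\psi^{\otimes3},T\rangle|\ge c_0:=1/(5C_0).\tag{4}$$

*(iii) Finding a correlated tensor.* Let $T_j=T(\cdot,\cdot,j)$ and $T(y)=\sum_j\bar y_jT_j$. The matrices $T_j$ have disjoint supports, and each has at most one nonzero entry in any row or column. Hence $\|T(y)\|_F\le\|y\|$. Moreover, $\sum_jT_jT_j^*$ and $\sum_jT_j^*T_j$ are diagonal with entries at most $1$.

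Under this last condition, the matrix Gaussian series inequality [22, Theorem 4.1.1] states that $\mathbb E\|\sum_jG_jT_j\|\le\sqrt{2\log(2n)}$ for independent standard real Gaussians $G_j$. Let $G$ have independent standard Gaussian real and imaginary parts. Then $\|T(G)\|\le6\sqrt\ell$ with probability at least $1/2$.

Put $A=48/c_0$. Translating $G$ by $A\sqrt\ell\,\psi$ produces a density with second moment at most $n^{A^2}$. By Cauchy–Schwarz, with probability at least $n^{-A^2}/4$ the matrix $M=T(G)/(A\sqrt\ell)$ satisfies

$$\|M-T(\psi)\|\le c_0/8.$$

On this event, (4) gives $|\psi^*M\bar\psi|\ge7c_0/8$. Since $\|T(\psi)\|_F\le1$, the matrix $M$ has at most $64/c_0^2$ singular values above $c_0/4$, and each is at most $2$. Some left singular vector $y\in V_d$ therefore satisfies

$$|\langle y,b^{\otimes d}\rangle|=|\langle y,\psi\rangle|\ge c_1:=c_0^3/256.$$

We draw polynomially many vectors $G$ and keep all left singular vectors.

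*(iv) Extracting $b$.* For such a unit tensor $y$, average the $d$ partial traces of $yy^*$ down to one index, and let $\Lambda$ be the real part of the result. This matrix is positive semidefinite and has trace one. Put $\tau=(c_1\gamma^2/8)^2$. Let $H$ be the span of its eigenvectors with eigenvalue above $\tau$, so that $\dim H\le1/\tau$.

Suppose that $b\notin H$. Let $e$ be the unit direction of the component of $b$ orthogonal to $H$, and put $h=\langle e,b\rangle^2$. Let $\mathcal A$ be the average of the $d$ projections that apply $ee^T$ to one tensor factor. Then

$$\|\mathcal Ay\|^2\le\langle y,\mathcal Ay\rangle=e^T\Lambda e\le\tau,\qquad\|(\mathcal A-h)b^{\otimes d}\|^2=h(1-h)/d.$$

It follows that $hc_1\le\sqrt\tau+d^{-1/2}$. Since $d\to\infty$, we get $h\le\gamma^2/4$. Thus $b$ is within $\gamma/2$ of the unit ball of $H$. Output a $\gamma/2$-net of that ball, which has constant size. ◇

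## 5 Results

### 5.1 Recovery of an arbitrary motif

**Theorem 5.1** *For every $\varepsilon\in(0,1)$ there are a constant $C$ and a randomized algorithm with the following property. Suppose a list follows the model of Section 4.1, with $k\ge2$, imbalance at least $\Delta$, and*

$$I(\theta)\ge C\log k,\qquad N\ge(kL/\Delta)^C.$$

*The algorithm runs in time at most $N^C$. With probability at least $0.9$ it returns a PWM $\hat\theta$ of width $k$ such that*

$$\operatorname{dist}(\hat\theta,\theta)\le\varepsilon\sqrt{I(\theta)}.$$

**Proof:** Put $\gamma=\varepsilon/200$. Since $I(\theta)\le2k$, taking $C$ large makes both $n$ and $\|a\|^2/\ell$ as large as required.

*Generating candidates.* Regard $a$ as an array on $\mathbb Z_n\times\Sigma$. Four letters and three bands per letter split it into twelve pieces. If a piece has norm at least $\gamma\|a\|$, then its letter has $\sigma^2\ge\ell$ and its band has $\beta\ge\gamma$. Lemma 4.5 or 4.6 then applies.

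Run these procedures for all letters, guesses $\tilde\sigma$ and bands, and close their lists under rotation. Runs whose hypotheses fail only add polynomially many irrelevant vectors.

Form all sums of at most twelve listed vectors, each placed in its letter's coordinates, with coefficients in $\gamma\mathbb Z\cap[0,1]$. There are polynomially many sums. Each piece of $a/\|a\|$ is either approximated to within $2\gamma$ or has norm below $\gamma$. One sum is therefore within $24\gamma$ of $a/\|a\|$. After the nonzero sums are normalized, one is within $48\gamma$.

*Selecting a candidate.* For a word $w$, let $z(w)_{j,x}=\mathbf 1[w_j=x]-q(x)$. For a unit candidate $y$ define

$$f_y(w)=\max_t\langle y_t,z(w)\rangle,\qquad m_y=\max_t\langle y_t,a\rangle.$$

For a word with independent letters, Hoeffding's inequality gives

$$\mathbb P\big(\max_t|\langle y_t,z-\mathbb Ez\rangle|\ge s\big)\le2ne^{-s^2/2}.\tag{5}$$

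Thus $f_y(U)$ and $f_y(W)-m_y$ have second moments $O(\ell)$, with an absolute constant. Consequently

$$\Gamma(f_y)/\kappa=m_y+O(\sqrt\ell),\qquad\Gamma(f_y^2)/\kappa=m_y^2+O(\|a\|\sqrt\ell).$$

Since $|f_y|\le\sqrt{2n}$, Lemma 4.1 estimates both values of $\Gamma$ to within $\Delta$ for every candidate. Choose $y$ with the largest estimate of $\Gamma(f_y)$. For large $C$,

$$m_y\ge\big(1-\tfrac12(48\gamma)^2\big)\|a\|-O(\sqrt\ell)\ge\big(1-\tfrac12(49\gamma)^2\big)\|a\|.$$

Some rotation of $y$ is therefore within $49\gamma$ of $a/\|a\|$.

Let $r$ be the estimate of $\Gamma(f_y^2)$ divided by that of $\Gamma(f_y)$. Then $r=m_y+O(\sqrt\ell)$, so $|r-\|a\||\le49\gamma\|a\|$. Hence $\tilde a=ry$ is within $100\gamma\|a\|$ of a rotation of $a$.

*Returning to the line.* Keep the arc of $k$ positions on which $\tilde a$ has the largest norm. The discarded part is no larger than the part outside the true arc, so the error is now at most $200\gamma\|a\|=\varepsilon\|a\|$. This is less than $\|a\|$, so the two arcs meet. Since $n=3k$, their union can be laid out on the line without changing the distance.

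Finally, add $q$ to each retained position and project onto the probability simplex. This cannot increase the error.

The algorithm makes polynomially many queries, each with polynomial range and inverse polynomial tolerance. Its total failure probability is at most $0.01+12\cdot0.001<0.1$. ◇

### 5.2 Motifs that differ from their shifts

**Theorem 5.2** *Fix $\varrho\in(0,1]$ and $A\ge1$. Suppose, in addition, that every nonzero integer shift of the profile $a$ is at distance at least $\varrho\|a\|$ from $a$. Then Theorem 5.1 holds with $C=C(\varrho,A)$ and with the conclusion $\operatorname{dist}(\hat\theta,\theta)\le k^{-A}$.*

**Proof:** Since $n=3k$, the same separation holds for cyclic rotations. Run the preceding algorithm with $49\gamma\le\varrho^2/8$. After relabeling positions, $\|y-a/\|a\|\|\le\varrho^2/8$. Therefore

$$\langle y,a\rangle-\langle y_t,a\rangle\ge\varrho^2\|a\|/4\qquad(t\ne0).$$

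By (5), for large $C$ each of the following holds except with probability $n^{-A-2}$: the maximizing rotation in $f_y(W)$ is the true one; $f_y(W)\ge r/2$; and $f_y(U)<r/2$.

Let $f_0=\mathbf 1[f_y\ge r/2]$. Let $f_{j,x}$ be $f_0$ times the indicator that position $j$ holds $x$ after the maximizing rotation is undone. Then

$$\Gamma(f_0)=\kappa\big(1+O(n^{-A-2})\big),\qquad\Gamma(f_{j,x})=\kappa\big(\theta_j(x)+O(n^{-A-2})\big).$$

Estimate these to within $\Delta n^{-A-2}$ and take ratios. Subtract $q$ and return to the line as before. ◇

### 5.3 Short enriched seeds exist

The next theorem confirms the seed assumption of [1] in terms of expected counts, provided that seeds may contain gaps.

**Theorem 5.3** *If $I(\theta)\ge400$, then some seed of order at most three, spanning at most $k$ positions, has excess at least $1/(2k)$.*

**Proof:** Note that $k\ge200$. Choose a letter $x$ whose profile $u$ has $\sigma=\|u\|\ge10$. Put $\alpha=u/\sigma$, now viewed on $\mathbb Z$, and define

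$$\mathcal C(S)=\sum_t\prod_{j\in S}u(j+t),\qquad\rho_h=\sum_j\alpha(j)\alpha(j+h),\qquad r_h=\sum_j\alpha(j)^2\alpha(j+h)^2.$$

If $\sum_{h\ne0}\rho_h^2\ge1/100$, then some pair $S$ has $|\mathcal C(S)|\ge10/\sqrt{2k}\ge100/k$.

Otherwise, use $\rho_0=1$, $r_0\le1/100$ and $\sum_hr_h=1$. Inclusion–exclusion gives

$$\sigma^{-6}\sum_{\substack{i,j\\0,i,j\text{ distinct}}}\mathcal C(\{0,i,j\})^2=\sum_h(\rho_h^3-3\rho_hr_h)+2\Big(\sum_j\alpha(j)^3\Big)^2\ge1-0.001-3(0.01+0.1)>\tfrac12.$$

At most $4k^2$ terms are nonzero. So again some $S$ has $|\mathcal C(S)|\ge100/k$.

Consider the at most $64$ seeds that assign a single letter $x_j$ to each $j\in S$. Their excesses sum to zero. Weighted by $\prod_j(\mathbf 1[x_j=x]-q(x))\in[-1,1]$, they sum to $\mathcal C(S)$. One excess is therefore at least $|\mathcal C(S)|/128\ge1/(2k)$. Since $\mathcal C(S)\ne0$, the set $S$ spans at most $k$ positions. ◇

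### 5.4 Logarithmic order and logarithmic strength are necessary

**Theorem 5.4** *There is an absolute constant $c>0$ with the following property. Let $q$ be uniform, let $k$ be large, and let $1\le I\le\sqrt k$. There are PWMs $\theta,\theta'$ of width $k$ and strength $I+o(1)$, with $\operatorname{dist}(\theta,\theta')^2\ge cI$, such that:*

*(a) For every seed of order at most $c\log k$, the excesses under $\theta$ and $\theta'$ differ by at most $\exp(-k^{1/3})$.*

*(b) If $I\le c\log k$, there is a list model with $L=9k$ and imbalance $1/4$ in which distinguishing $\theta$ from $\theta'$ with probability $2/3$ requires*

$$N\ge k^{\,c\log((\log k)/I)}.$$

The proof is in Section 7.1. For small fixed $\varepsilon$, part (b) shows that $C\log k$ in Theorem 5.1 cannot be replaced by $o(\log k)$, even with unlimited computation.

## 6 Discussion

### 6.1 Addressing the four challenges

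The ranking removes the unknown background (c1), through the telescoping identity of Lemma 4.1. Keeping one tensor per sector compresses the seeds of logarithmic order (c2). Lemma 4.3 controls the unmeasurable moments (c3). Neither decoding procedure needs to distinguish shifts that are nearly equal (c4).

The results also separate two parts of the seed assumption. A short enriched seed exists once the strength exceeds a constant. Determining the motif is a different matter, since the excesses of all seeds of sublogarithmic order can fail to distinguish two very different motifs at polynomial precision.

### 6.2 Limitations and future challenges

The model requires neutral flanks of known composition and a single rank-dependent motif on one strand. Templates must be independent of rank, which excludes the length bias observed in [1]. For motifs close to their own shifts we prove only constant relative error. The constants, especially in Lemma 4.6, are very large, and we have run no experiments.

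Two natural questions remain. Can several rank-dependent motifs be recovered together? Can squared error $O(\log k)$ be achieved in polynomial time at every strength?

### 6.3 Concluding remarks

In this model, the exponential size of the motif space does not force a superpolynomial search. Up to a constant factor, the strength at which polynomially many ranked sequences suffice to approximate every PWM is also the strength at which polynomial time suffices.

## 7 Appendix I - Supplementary material

### 7.1 Proof of Theorem 5.4

We match moments by using a sparse Fourier support, as in [10]. A logarithmic barrier of the same kind is known for Gaussian mixtures [23]. Call a quantity *negligible* if its modulus is at most $\exp(-\sqrt k/4+O(\log^2k))$.

**Construction.** Put $m=\lfloor(\log k)/30\rfloor$. Choose a prime $M$ with $16^m<M\le2\cdot16^m$, so that $M\le k^{1/10}$. There are at most $2^m\binom{2m}{m}\le8^m$ integer vectors $z\in\mathbb Z^m$ with $\sum_i|z_i|\le m$. A union bound gives a vector $\xi\in\mathbb Z_M^m$ with

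$$z\cdot\xi\not\equiv0\pmod M\qquad\text{whenever }0<\sum_i|z_i|\le m.\tag{6}$$

Let $w(j)=\exp(-j^2/k^{3/2})$. For a vector of phases $\varphi$, define

$$u^\varphi(j)=A\,w(j)\sum_{i=1}^m\cos(2\pi\xi_ij/M+\varphi_i),$$

where $A>0$ is determined by $\tfrac12A^2m\sum_jw(j)^2=4I$. Since $I\le\sqrt k$, we have $Am\le1$.

Let $\chi$ equal $1$ on purines and $-1$ on pyrimidines. Put $\theta^\varphi_j(x)=(1+u^\varphi(j)\chi(x))/4$ for $|j|<k/2$, adding a neutral column if necessary. The discarded tail of $u^\varphi$ has a negligible absolute sum, so it can be ignored in the sums below.

A product of $r$ translates of $w$ is a Gaussian of height at most $1$ and width $k^{3/4}/\sqrt r$. For $1\le r\le m+1$ and $h\not\equiv0\pmod M$, Poisson summation therefore gives

$$\Big|\sum_{t\in\mathbb Z}e^{2\pi iht/M}\prod_{s=1}^rw(t-j_s)\Big|\le O(k)\exp\Big(-\frac{\pi^2k^{3/2}}{rM^2}\Big)\le e^{-k}.\tag{7}$$

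**Strength and distance.** By (6) and (7), up to a negligible error,

$$\sum_ju^\varphi(j)u^{\varphi'}(j-t)=\frac{A^2}{2}\Big(\sum_jw(j)w(j-t)\Big)\sum_i\cos(\varphi_i-\varphi'_i+2\pi\xi_it/M).\tag{8}$$

In particular, $\|u^\varphi\|^2=4I+o(1)$, and the strength is $I+o(1)$.

Take $\varphi=0$ and choose $\varphi'$ uniformly. If the last sum in (8) exceeds $(1-c)m$, then at least half its terms exceed $1-2c$. For small absolute $c$, this has probability at most $64^{-m}$. A union bound over the $M$ residues of $t$ gives a choice of $\varphi'$ for which it never happens. Since $0\le\sum_jw(j)w(j-t)\le\sum_jw(j)^2$, the two PWMs have squared distance at least $2cI-o(1)\ge cI$.

**Part (a).** Let $1\le|S|\le m$. Expand the cosines in

$$\sum_t\prod_{j\in S}u^\varphi(j-t)\qquad\text{and}\qquad\sum_tw(t)\prod_{j\in S}u^\varphi(j-t).\tag{9}$$

Each of the at most $(2m)^m$ terms has frequency $-z\cdot\xi/M$ in $t$, for some $z$ with $\sum_i|z_i|\le m$. It depends on the phases only through $e^{iz\cdot\varphi}$. Terms with $z=0$ do not depend on $\varphi$. All other terms are negligible by (6) and (7). Thus each sum in (9) agrees for the two motifs up to a negligible error.

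The excess of a seed of order at most $m$ is a combination of at most $2^m$ sums of the first kind, with coefficients in $[-1,1]$. This proves (a).

**Part (b).** Use a template of $9k$ blanks, indexed from its middle. Give every sequence in the top half one site, centered at $t$ with probability proportional to $w(t)$ for $|t|\le k/2$. Give the bottom half no sites. The imbalance is $1/4$.

Relative to uniform letters, a top sequence has density

$$\mathbb E_t\prod_j\big(1+u(j-t)\chi(X(j))\big),$$

where $u$ is the truncated vector. Its coefficient on the orthonormal function $\prod_{j\in S}\chi(X(j))$ is $\mathbb E_t\prod_{j\in S}u(j-t)$.

There are $\exp(O(\log^2k))$ sets with $|S|\le m$, and by (9) their coefficients differ negligibly between the two motifs. For larger sets, Jensen's inequality bounds the sum of squared coefficients of either density by

$$\sum_{r>m}\frac{(5I)^r}{r!}\le(14I/m)^m,$$

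provided $c$ is small. The total variation distance between the two laws of a top sequence is therefore at most $2(14I/m)^{m/2}$.

The distance between the two laws of the whole list is then at most $N(14I/m)^{m/2}$. Success with probability $2/3$ requires this to be at least $1/3$. Hence

$$N\ge\frac13\Big(\frac{m}{14I}\Big)^{m/2}\ge k^{\,c\log((\log k)/I)}$$

for a sufficiently small absolute constant $c$. ◇
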